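\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,natbib}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[The breakdown frontier in first differences]{The Breakdown Frontier of a First-Differenced Stochastic Frontier: Sharp Local Constants for the Normal--Exponential Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Acerenza and Rosas (2026) bound technical efficiency when the densities of inefficiency and noise lie within uniform distances $c$ and $b$ of a benchmark, and they propose first differences for panels with fixed effects. This paper determines how far the resulting bounds can be improved. We consider two periods, i.i.d.\ errors, and differences distributed as in a Normal--Exponential benchmark with rate $\lambda$ and noise variance $\sigma^2$. Put $\tilde c=c/\lambda$. As $c\to0$ with $b\le c^{1+\gamma}$ for a fixed $\gamma>0$, the largest relative loss of conditional efficiency compatible with the differenced data is asymptotic to
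\[
\max\Big\{\frac{\tilde c^{\,2}}{2\lambda},\ \frac{\pi\sigma\tilde c}{\sqrt{8\log(c/b)}}\Big\},
\]
and the largest relative gain is asymptotic to the second term. A conclusion with a small margin $\delta$ therefore tolerates $c$ of order $\sqrt\delta$, where envelope bounds allow only order $\delta$. For such $c$, however, the tolerable $b$ is exponentially small in $1/\delta$. With $n$ producers, the best honest confidence intervals obey the same formulas at the benchmark, with $b$ replaced throughout by $\max\{b,c^{1/2}n^{-1/4}\}$.
\end{abstract}
\maketitle
{\footnotesize\textbf{Keywords}: Stochastic Frontier Analysis, Fixed effects, Breakdown Frontier, Partial Identification, Phase retrieval.}

\section{Introduction}

This paper studies the limits of sensitivity analysis in stochastic frontier models with fixed effects. We ask how much misspecification a conclusion about efficiency can survive if all the information in the first-differenced data is used. The model of \citet{ALS} and \citet{MvB} splits a residual into noise and one-sided inefficiency. \citet{Greene} added producer effects, and \citet{CSW} and \citet{BI} obtained consistent parametric estimators by differencing them out.

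\citet{AR} brought the breakdown frontier of \citet{MP} to this literature. They let the inefficiency density differ from a benchmark by at most $c$, and the conditional noise density by at most $b$. They then bound conditional technical efficiency by replacing each density with its upper or lower envelope. Their analysis is cross-sectional, and their Section 4.3 proposes to carry it to the fixed-effects model through first differences. Envelope bounds lose a term at least proportional to $c$. They do not require the relaxed densities to reproduce the distribution of the data, so there is room to improve them.

We find how much room there is near the Normal--Exponential benchmark, one of their three specifications. We take two periods and i.i.d.\ errors, and let $c\to0$ with $b\le c^{1+\gamma}$. There are three findings.

First, if the noise is exactly normal, the linear loss disappears. The benchmark is the upper end of the identified set, and the lower end falls short of it by a relative amount $(1+o(1))\tilde c^{\,2}/(2\lambda)$, where $\tilde c=c/\lambda$.

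Second, this improvement is very fragile. Relaxing the noise density lets efficiency move in either direction by $(1+o(1))\pi\sigma\tilde c/\sqrt{8\log(c/b)}$. The examples reproduce the law of the differences exactly, with noise that is symmetric and independent of inefficiency. The matching bounds allow the noise to be asymmetric and to depend on inefficiency. The worst loss is asymptotic to the maximum of the two terms, which determines the breakdown frontier on a logarithmic scale.

Third, sampling error acts like a relaxation $b=c^{1/2}n^{-1/4}$ of the noise density, with the same constants. Even under normal noise, honest confidence intervals cannot approach the sharp bounds at a polynomial rate.

It is known that differences need not identify a distribution. They reveal only the modulus of a characteristic function, and \citet{Akutowicz} described the resulting ambiguity for functions on a half-line. \citet{Rossberg} gave non-exponential laws on $[0,\infty)$ whose differences are Laplace, and pointed to the role of zeros of the Laplace transform; see \citet{PR} and \citet{Stadje} for related characterizations. The closest work on frontiers is \citet{Zhang}. His Proposition 5 exhibits two Bernoulli inefficiency laws with the same two-period contrasts, and he derives polynomial rates for efficiency comparisons when the shape of the law is known. Our first example applies the same reflection of a Bernoulli variable to one binary digit of an exponential variable. Logarithmic rates also arise in cross-sectional frontier estimation with normal noise \citep{KSV}. To our knowledge, earlier work gives neither the order nor the constants of the ambiguity left by differencing in a uniform neighborhood of a benchmark. The factor $\pi/2$ behind our constants is that of the Bohr--Favard inequality \citep{Bohr,Vaaler}. We prove the nonlinear version that the problem requires.

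Section 2 sets up the model and states the results on bounds, the breakdown frontier and inference. Section 3 gives a numerical illustration based on a nonasymptotic bound. Section 4 discusses other benchmarks and the scope of the results, and Section 5 concludes. The proofs are in the appendices.

\section{Framework}

\subsection{Set-up and the parameter of interest}

Log output of producer $i$ in period $t=1,2$ is
\[
y_{it}=f(\theta_x,x_{it})+\alpha_i+\varepsilon_{it},\qquad \varepsilon_{it}=v_{it}-u_{it},\qquad u_{it}\ge0,
\]
where $\alpha_i$ is an unrestricted fixed effect. As in \citet{AR}, the sensitivity analysis holds $\theta_x$ and the benchmark parameters fixed. The data are then the differences $\Delta_i=\varepsilon_{i1}-\varepsilon_{i2}$. Dropping the index $i$, the parameter of interest is
\[
TE(d):=E[\exp(-u_1)\mid\Delta=d].
\]

\subsection{The distributional assumptions and their relaxations}

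Under the benchmark, $u$ has density $f_0(u)=\lambda e^{-\lambda u}$, and $v$ is independent of $u$ with the $N(0,\sigma^2)$ density $\phi_\sigma$. A subscript $0$ marks benchmark quantities.

\begin{assumption}[Sampling]\label{as1}
The pairs $(u_{it},v_{it})$ are i.i.d.\ across producers and periods.
\end{assumption}

\begin{assumption}[Uniform distance]\label{as2}
For all $u\ge0$ and $v\in\mathbb R$,
\[
|f_u(u)-f_0(u)|\le c,\qquad |f_{v\mid u}(v\mid u)-\phi_\sigma(v)|\le b.
\]
\end{assumption}

Assumption \ref{as2} is Assumption 1 of \citet{AR}, and $\tilde c=c/\lambda$ is their normalized sensitivity parameter. We call a pair of densities $(f_u,f_{v\mid u})$ a \emph{structure}. Assumption \ref{as1} is maintained throughout, and $\mathcal N(c,b)$ is the set of structures satisfying Assumption \ref{as2}.

We use the continuous version of the conditional expectation,
\begin{equation}\label{eq:TE}
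TE(d)=\frac{\int n_\varepsilon(d+x)f_\varepsilon(x)\,dx}{\int f_\varepsilon(d+x)f_\varepsilon(x)\,dx},\qquad
n_\varepsilon(x):=\int_0^\infty e^{-u}f_{v\mid u}(x+u\mid u)f_u(u)\,du.
\end{equation}
The denominator is the density $f_\Delta(d)$. On $\mathcal N(c,b)$ we have $|f_\varepsilon-f_{\varepsilon,0}|\le b+c$. Hence, for fixed $d$, the denominator is positive once $b$ and $c$ are small.

\subsection{Sharp bounds under the relaxed assumptions}

We consider data that the benchmark fits perfectly. Let $\mathcal I(c,b)$ be the set of structures in $\mathcal N(c,b)$ under which $\Delta$ has its benchmark law. The sharp bounds $\underline{TE}(d;c,b)$ and $\overline{TE}(d;c,b)$ are the infimum and the supremum of $TE(d)$ over $\mathcal I(c,b)$. No valid bounds based on the law of $\Delta$ can be tighter. For $0<b<c$ define
\[
\Gamma(c):=\frac{\tilde c^{\,2}}{2\lambda},\qquad
\Lambda(c,b):=\frac{\pi\sigma\tilde c}{\sqrt{8\log(c/b)}},\qquad \Lambda(c,0):=0.
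\]

\begin{theorem}\label{thm1}
Fix $\lambda,\sigma,\gamma>0$ and $d\in\mathbb R$. As $c\downarrow0$, uniformly over $0\le b\le c^{1+\gamma}$,
\begin{align*}
\frac{\overline{TE}(d;c,b)}{TE_0(d)}-1&=(1+o(1))\,\Lambda(c,b),\\
1-\frac{\underline{TE}(d;c,b)}{TE_0(d)}&=(1+o(1))\max\{\Gamma(c),\Lambda(c,b)\}.
\end{align*}
The same formulas hold if $v$ is also required to be symmetric and independent of $u$.
\end{theorem}

In particular, $\overline{TE}(d;c,0)=TE_0(d)$ for all small $c$. The leading terms do not depend on $d$.

Informally, the two terms have a common origin. Adding a square wave of height $c$ and frequency $W$ to $f_0$ near the origin changes efficiency by a relative amount $\pi\tilde c/(2W)$. The wave can be hidden from the data in two ways. A change of size $b$ in the noise density can absorb it when $W$ exceeds $\sqrt{2\log(c/b)}/\sigma$, which gives $\Lambda$. Alternatively, the wave can alter only the phase of the characteristic function of $u$. This becomes possible at $W=\pi\lambda/\tilde c$, which gives $\Gamma$, and it can only lower efficiency. The main work in the proof is to show that nothing can be hidden at a lower frequency, even when the two mechanisms are combined.

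The example behind $\Gamma$ is elementary. Cut $[0,\infty)$ into cells of length $-\lambda^{-1}\log(1-\tilde c)$. Exchange the first and second pieces of the graph of $f_0$, then the third and fourth, and so on. We call this the \emph{swapped density}. It lies within $c$ of $f_0$ and leaves the law of $u_1-u_2$ unchanged (Lemma \ref{lem:swap}).

\subsection{The breakdown frontier for a conclusion of interest}

By Theorem \ref{thm1}, the conclusion $TE(d)\ge TE_0(d)$ cannot be sustained for any $c>0$. We therefore allow a margin $\delta>0$ and consider $TE(d)\ge(1-\delta)TE_0(d)$. Its sharp robust region and breakdown frontier are
\[
RR(\delta)=\{(c,b):\underline{TE}(d;c,b)\ge(1-\delta)TE_0(d)\},\qquad
b^*(c,\delta)=\sup\{b:(c,b)\in RR(\delta)\}.
\]

\begin{corollary}\label{cor1}
Fix $\lambda,\sigma,a>0$ and $d\in\mathbb R$. Let $\delta\downarrow0$ with $\tilde c=a\sqrt{2\lambda\delta}$. If $a>1$, then for small $\delta$ no $b\ge0$ satisfies $(c,b)\in RR(\delta)$. If $a<1$, then
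\[
b^*(c,\delta)=\exp\Big(-(1+o(1))\frac{\pi^2\lambda\sigma^2a^2}{4\delta}\Big).
\]
\end{corollary}

For comparison, the analogue for \eqref{eq:TE} of Lemma 1 in \citet{AR} replaces $f_u$ by $(f_0-c)_+$ in the numerator. This lowers the bound by at least a constant times $c$, so the envelope robust region contains only points with $c=O(\delta)$. The sharp region reaches $\tilde c\sim\sqrt{2\lambda\delta}$. On that scale, however, its height is exponentially small.

\subsection{Inference}

Suppose that $\Delta_1,\dots,\Delta_n$ are observed. An interval $[\widehat L,\widehat U]$ computed from them is \emph{honest} if it covers $TE(d)$ with probability at least $1-\alpha$ under every structure in $\mathcal N(c,b)$.

One such interval inverts the Kolmogorov--Smirnov test. Retain the structures in $\mathcal N(c,b)$ whose distribution function of $\Delta$ is at uniform distance less than $\sqrt{\log(2/\alpha)/(2n)}$ from the empirical one. Report the infimum and supremum of $TE(d)$ over them. The interval is honest by the Dvoretzky--Kiefer--Wolfowitz inequality, which bounds the probability of a distance of $x$ or more by $2e^{-2nx^2}$ \citep{Massart}. Put
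\[
b_n:=\max\{b,\,c^{1/2}n^{-1/4}\},\qquad w_+:=\Lambda(c,b_n),\qquad w_-:=\max\{\Gamma(c),\Lambda(c,b_n)\}.
\]

\begin{theorem}\label{thm2}
Fix $\lambda,\sigma,\gamma>0$, $d\in\mathbb R$ and $\alpha,\eta\in(0,1)$. There is $c_0>0$ such that the following hold for all $0<c\le c_0$, $b\ge0$ and $n$ with $b_n\le c^{1+\gamma}$, when the data are generated by the benchmark.
\begin{enumerate}
\item[(i)] For every honest interval, each of the events
\[
\widehat L/TE_0(d)\le1-(1-\eta)w_-,\qquad \widehat U/TE_0(d)\ge1+(1-\eta)w_+
\]
has probability at least $1-\alpha-\eta$.
\item[(ii)] With probability at least $1-\alpha$, the Kolmogorov--Smirnov interval satisfies
\[
1-(1+\eta)w_-\le\widehat L/TE_0(d)\le\widehat U/TE_0(d)\le1+(1+\eta)w_+.
\]
\end{enumerate}
\end{theorem}

The theorem covers a fixed small $c$ with $n\to\infty$. For $b=0$ it gives $w_+=\pi\sigma\tilde c/\sqrt{2\log(nc^2)}$, although the sharp upper bound is $TE_0(d)$ itself. Moreover, $w_-$ reaches its population value $\Gamma(c)$ only when $\log(nc^2)\ge2\pi^2\lambda^2\sigma^2/\tilde c^{\,2}$. There is no conflict with the root-$n$ inference of \citet{AR}, whose smoothed envelope frontier depends on finitely many parameters. The slow rate is the price of using the whole distribution of the data.

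\section{Numerical Illustration}

For exactly normal noise and mean efficiency $E[e^{-u}]$, the quadratic order can be proved without asymptotics. The benchmark mean is $M_0=\lambda/(\lambda+1)$.

\begin{proposition}\label{prop1}
Let $0<\tilde c<1/2$ and $\tilde c\le\lambda/(\lambda+2)$, and put $q=1-\tilde c$. Every structure in $\mathcal I(c,0)$ satisfies
\[
\Big(\frac{1-2\tilde c}{1-\tilde c}\Big)^{2\tilde c/(\lambda(1-\tilde c))}\le\frac{E[e^{-u}]}{M_0}\le1 .
\]
For the swapped density the ratio equals $(q+q^{1/\lambda})/(1+q^{1+1/\lambda})$.
\end{proposition}

The envelope bound $\int_0^\infty e^{-u}(f_0(u)-c)_+\,du$ allows a relative loss of $(\lambda+1)\tilde c-\lambda\tilde c^{\,1+1/\lambda}$. Table \ref{tab1} compares these quantities for $\lambda=4$, so that $M_0=0.8$. At $\tilde c=0.10$ the envelope allows a loss of $27.5\%$, while the true worst case lies between $0.13\%$ and $0.66\%$.

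\begin{table}[ht]
\centering
\caption{Relative loss of mean efficiency, in percent, for $\lambda=4$ and $b=0$.}\label{tab1}
\begin{tabular}{lcccc}
\toprule
$\tilde c$ & 0.01 & 0.05 & 0.10 & 0.20\\
\midrule
Allowed by the envelope bound & 3.7 & 15.5 & 27.5 & 46.5\\
Allowed by Proposition \ref{prop1} & 0.0051 & 0.142 & 0.652 & 3.53\\
Attained by the swapped density & 0.00126 & 0.0329 & 0.139 & 0.618\\
$\Gamma(c)$ & 0.00125 & 0.0313 & 0.125 & 0.500\\
\bottomrule
\end{tabular}
\end{table}

\section{Further remarks}

\subsection{Truncated-normal and half-normal benchmarks}

The term $\Gamma$ has no counterpart for the other two specifications of \citet{AR}.

\begin{proposition}\label{prop2}
Let $f_0$ be instead the density of $N(\mu,\sigma_u^2)$ truncated to $[0,\infty)$, with $\mu\in\mathbb R$. There is $c^*=c^*(\mu,\sigma_u)>0$ such that, for $c<c^*$, every structure in $\mathcal I(c,0)$ has $f_u=f_0$ almost everywhere.
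\end{proposition}

With normal noise and small $c>0$, efficiency is thus point identified at every truncated-normal benchmark. It is not point identified at the exponential benchmark, although that law is a limit of truncated normals. The two specifications give almost the same efficiency scores in the application of \citet{AR}, so benchmarks that look alike can differ in what first differences identify.

\subsection{Scope of the results}

We have not determined the sharp bounds for truncated-normal benchmarks when $b>0$, or for the exponential benchmark when $b$ is comparable to $c$. The constants in Theorems \ref{thm1} and \ref{thm2} are asymptotic, and we give no rate for the error terms. In a longer panel, Theorem \ref{thm1} still describes what can be learned from the marginal law of one difference. The joint law of several contrasts contains more information \citep{Zhang} and is not covered.

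\section{Conclusions}

Near the Normal--Exponential benchmark, and for $b\le c^{1+\gamma}$, we have found the sharp bounds on technical efficiency in the two-period differenced model, including their leading constants. Under exactly normal noise, the linear loss of the envelope method can be reduced to a quadratic one. When $b$ is a fixed power of $c$, or $n$ is a fixed power of $1/c$, no method reduces it below order $c/\sqrt{\log(1/c)}$. Most of the possible improvement therefore requires both almost exact knowledge of the noise distribution and an extremely large sample.

\appendix

\section{Proofs of the main results}

\subsection{Normalization and the main estimate}

Multiply $u$ and $v$ by $\lambda$. This replaces $(c,b,\sigma,d)$ by $(c/\lambda,b/\lambda,\lambda\sigma,\lambda d)$, and $e^{-u}$ by $e^{-su}$ with $s=1/\lambda$. For small $c$ the restriction on $b$ is preserved after halving $\gamma$. We keep the original letters, so from now on $f_0(u)=e^{-u}$ and $TE(d)=E[e^{-su_1}\mid\Delta=d]$. For $b>0$ define $R$ by
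\[
b=c\,e^{-\sigma^2R^2/2},\qquad\text{so that}\qquad \Lambda=s\,\frac{\pi c}{2R},\qquad\Gamma=s\,\frac{c^2}{2}.
\]
We prove uniform statements by arguing along an arbitrary sequence with $c\to0$ and $0<b\le c^{1+\gamma}$, whose index is suppressed. Along it, $R\to\infty$ and $\log(1/c)\le\log(1/b)=O(R^2)$. Inequalities are understood to hold eventually, and constants $C$ do not depend on the index.

For an inefficiency density $f_u$ put
\[
L(z)=\int_0^\infty e^{-zu}f_u(u)\,du,\qquad Q(z)=(1+z)L(z),\qquad F(z)=\frac{Q(z)-1}{z}.
\]
Under the benchmark, $Q=1$ and $F=0$.

\begin{lemma}\label{lem:main}
Fix $K\ge0$. Take structures in $\mathcal N(c,b)$ with $\sup_x|P(\Delta\le x)-P_0(\Delta\le x)|\le Kb^2/c$. Then
\begin{gather}
\frac{TE(d)}{TE_0(d)}-1=sF(1)+o\big(|F(1)|+c/R\big),\label{eq:exp}\\
-(1+o(1))\max\Big\{\frac{c^2}{2},\frac{\pi c}{2R}\Big\}\le F(1)\le(1+o(1))\frac{\pi c}{2R}.\label{eq:Fb}
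\end{gather}
\end{lemma}

\begin{proof}
We reduce the claim to the setting of Appendix \ref{appB}. Put $\zeta=b^2/c=ce^{-\sigma^2R^2}\le b$ and $X=\log(1/\zeta)=O(R^2)$. Since both densities integrate to one,
\begin{equation}\label{eq:L1}
\sup_u\|f_{v\mid u}(\cdot\mid u)-\phi_\sigma\|_1\le2\int\min(\phi_\sigma,b)=O(bR).
\end{equation}

\medskip\noindent\textbf{Step 1: truncation.}
By \eqref{eq:L1}, $P(v\le1\mid u)\ge1/2$. Also $P(\varepsilon\ge0)$ is bounded away from zero, because $|f_\varepsilon-f_{\varepsilon,0}|\le b+c$. The event $\{u_1>x,\ v_1\le1,\ \varepsilon_2\ge0\}$ implies $\Delta\le1-x$. Therefore
\[
P(u>x)\le C\,P(\Delta\le1-x)\le C(e^{-x}+\zeta).
\]
Let $f_u^*$ be the density of $u$ given $u\le X$, with transforms $L^*,Q^*,F^*$. Then
\[
\|f_u^*-f_u\|_1=O(\zeta),\qquad |f_u^*-f_0|\le c+C\zeta=(1+o(1))c,\qquad \int_x^\infty f_u^*\le Ce^{-x}.
\]

\medskip\noindent\textbf{Step 2: the modulus of $Q^*$.}
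Let $\varphi$ be the characteristic function of $\varepsilon$, so that $|\varphi|^2$ is that of $\Delta$. Both laws of $\Delta$ give mass $O(\zeta)$ to the complement of $[-X,X]$. Integration by parts on $[-X,X]$ gives
\[
\big||\varphi(t)|^2-|\varphi_0(t)|^2\big|\le C(1+|t|X)\zeta.
\]
By \eqref{eq:L1} and Step 1, $|\varphi(t)-e^{-\sigma^2t^2/2}L^*(it)|\le CbR$. Since $|\varphi_0(t)|=e^{-\sigma^2t^2/2}/|1+it|$, for $|t|\le\theta R$ with $\theta<1$ we obtain
\[
\big||Q^*(it)|-1\big|\le CR^2b\,e^{\sigma^2t^2/2}+CR^5\zeta\,e^{\sigma^2t^2}\le CR^5c\,e^{-(1-\theta^2)\sigma^2R^2/2}.
\]

\medskip\noindent\textbf{Step 3: conclusion.}
The density $f_u^*$ satisfies (H1)--(H3) of Appendix \ref{appB}, with $c+C\zeta$ in place of $c$. Lemmas \ref{lem:up}, \ref{lem:low} and \ref{lem:TE} give \eqref{eq:exp} and \eqref{eq:Fb} for the structure $(f_u^*,\phi_\sigma)$. Returning to the original structure changes $F(1)$ by $O(\zeta)$. It changes the functions $n_\varepsilon$ and $f_\varepsilon$ in \eqref{eq:TE} by $O(b)$ in the uniform norm. Their integrals are at most one, so $TE(d)$ changes by $O(b)$. Both errors are $o(c/R)$.
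\end{proof}

\subsection{Two constructions}

\begin{lemma}\label{lem:swap}
Let $0<c<1$ and $q=1-c$. The swapped density, with independent normal noise, belongs to $\mathcal I(c,0)$. It has $Q(z)=(q+q^z)/(1+q^{1+z})$, and hence $F(1)=-c^2/(1+q^2)$.
\end{lemma}

\begin{proof}
Let $\ell=-\log q$, let $U$ be standard exponential, and let $B\in\{0,1\}$ be the parity of $\lfloor U/\ell\rfloor$. Since $f_0(u+\ell)=qf_0(u)$, the variable $Y=U-\ell B$ is independent of $B$, and $P(B=1)=q/(1+q)$. Put $u=Y+\ell(1-B)$. Its density is $f_0(u+\ell)$ on even cells and $f_0(u-\ell)$ on odd cells. This is the swapped density, and it is within $1-q=c$ of $f_0$.

Because $B_1-B_2$ is symmetric and independent of $Y_1-Y_2$, the variables $u_1-u_2$ and $U_1-U_2$ have the same law. Finally, $Q(z)=E[q^{z(1-B)}]/E[q^{zB}]$.
\end{proof}

\begin{lemma}\label{lem:osc}
Fix $\eta\in(0,1/4)$ and a sign $\pm$. Eventually there are two structures, each with $\pm F(1)\ge(1-4\eta)\pi c/(2R)$, such that
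\begin{enumerate}
\item[(a)] the first belongs to $\mathcal I(c,b)$, and its noise is symmetric and independent of $u$;
\item[(b)] the second belongs to $\mathcal N(c,0)$ and satisfies $\sup|f_\Delta/f_{\Delta,0}-1|=o(b^2/c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: a smooth square wave.}
There is a real odd Schwartz function $\psi(x)=\int\widehat\psi(\xi)e^{i\xi x}d\xi$ such that
\[
|\psi|\le1,\qquad \int_0^\infty\psi\ge(1-\eta)\frac\pi2,
\]
and $\widehat\psi$ has compact support in $\{|\xi|\ge1\}$. To construct it, start from the Fej\'er mean of $\operatorname{sgn}\sin x$,
\[
T_N(x)=\frac4\pi\sum_{k\le N,\ k\text{ odd}}\Big(1-\frac k{N+1}\Big)\frac{\sin kx}{k},\qquad |T_N|\le1.
\]
Let $\chi$ be the characteristic function of a variable $Z$ with a smooth symmetric density supported in $[-1,1]$. For $0<\nu<1$ we have $\int_0^\infty\chi(\nu x)\sin kx\,dx=E[1/(k+\nu Z)]$. Hence $\int_0^\infty\chi(\nu x)T_N(x)\,dx$ tends to $(4/\pi)\sum_{k\text{ odd}}k^{-2}=\pi/2$ as $\nu\to0$ and then $N\to\infty$. The spectrum of $\chi(\nu x)T_N(x)$ lies in $1-\nu\le|\xi|\le N+\nu$. Replacing $x$ by $x/(1-\nu)$, with $N$ large and $\nu$ small, gives $\psi$.

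\medskip\noindent\textbf{Step 2: the perturbation.}
Put $\Omega=(1+\eta)R$, $\vartheta=\eta/(2\sigma^2)$ and
\[
g(x)=\pm(1-\eta)\,c\,\psi(\Omega x)\,e^{-\vartheta x^2/2}.
\]
Then $g$ is odd, $\int_0^\infty g'=0$, and
\begin{equation}\label{eq:g}
|xg'(x)|\le Cce^{-|x|},\qquad\int e^{3|x|}|g'(x)|\,dx\le Cc,\qquad\|g\|_1\le Cc/R.
\end{equation}
Define the entire functions
\[
\Psi(z)=\int_0^\infty e^{-zx}g'(x)\,dx,\qquad S(z)=\frac{\Psi(z)+\Psi(-z)}2=\frac z2\int_{\mathbb R}e^{-zx}g(x)\,dx.
\]
On $|\Re z|\le3$ we have $|S|\le Cc$ by \eqref{eq:g}. On the same strip, with $t=\Im z$, evaluating the Gaussian integral gives
\[
|S(z)|\le Cc(1+|t|)\int|\widehat\psi(\xi)|\,e^{-(t-\Omega\xi)^2/(2\vartheta)}\,d\xi.
\]
For $j=1,2$ we have $j\sigma^2\vartheta\le\eta$. On the lines $\Re z=\pm3$ it follows that
\[
\int\big|e^{j\sigma^2z^2/2}S(z)\big|\,dt\le CcR\exp\Big(-\frac{j\sigma^2\Omega^2}{2(1+j\sigma^2\vartheta)}\Big)\le CcR\,(b/c)^{j(1+\eta)}.
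\]
Let $r_1$ and $r_2$ have two-sided Laplace transforms $e^{\sigma^2z^2/2}(e^{-S(z)}-1)$ and $e^{\sigma^2z^2}(e^{2S(z)}-1)$. Both functions are real and even and have integral zero. Moving the inversion contour to $\Re z=\pm3$ yields positive numbers $\rho_1,\rho_2$ with
\begin{equation}\label{eq:r}
|r_j(x)|\le\rho_je^{-3|x|},\qquad\rho_1=o(b),\qquad\rho_2=o(b^2/c).
\end{equation}

\medskip\noindent\textbf{Step 3: the inefficiency density.}
For $0\le\beta\le b$ put
\[
J(z)=\frac{2+z}{2+z\sqrt{1-\beta}},\qquad L(z)=\frac{e^{\Psi(z)}J(z)^2}{1+z},\qquad p(x)=2\,\frac{e^{-2x}-e^{-2x/\sqrt{1-\beta}}}{x}.
\]
Then $0\le p(x)\le C\beta e^{-2x}$. By Frullani's integral,
\[
\log L(z)=\int_0^\infty(e^{-zx}-1)\Big(\frac{e^{-x}}x+g'(x)-p(x)\Big)dx.
\]
The last factor is nonnegative by \eqref{eq:g}. Thus $L$ is the Laplace transform of an infinitely divisible probability law on $[0,\infty)$.

Its density $f_u$ is the convolution of $f_0$ with the convolution exponential of the signed measure $(g'-p)\,dx+(\int_0^\infty p)\,\delta_0$ on $[0,\infty)$. This measure has total variation $O(c)$. With convolutions taken on $[0,\infty)$, we have $f_0*g'=g-f_0*g$. Therefore
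\[
\|f_u-f_0\|_\infty\le\|g\|_\infty+O(c/R+c^2+\beta)\le c.
\]
Also $F(1)=e^{\Psi(1)}J(1)^2-1$ and $J(1)=1+O(\beta)=1+o(c/R)$. By dominated convergence,
\[
\Psi(1)=\int_0^\infty e^{-x}g(x)\,dx=\pm\frac{(1-\eta)c}{\Omega}\Big(\int_0^\infty\psi+o(1)\Big).
\]
Since $(1-\eta)^2/(1+\eta)\ge1-3\eta$, this gives the stated bound on $\pm F(1)$.

\medskip\noindent\textbf{Step 4: proof of (a).}
Take $\beta=\sqrt{\rho_1b}$, so that $\rho_1=o(\beta)$ and $\beta=o(b)$. Let $l(x)=e^{-2|x|}$, which is a probability density, and set
\[
f_v=(1-\beta)(\phi_\sigma+r_1)+\beta\,l*(\phi_\sigma+r_1).
\]
We have $l*\phi_\sigma\ge l/C$, and $|r_1|+|l*r_1|\le C\rho_1l$ by \eqref{eq:r}. Hence $f_v$ is positive. It is even, integrates to one, and satisfies $\|f_v-\phi_\sigma\|_\infty=O(\beta)\le b$. The transform of $l$ is $4/(4-z^2)$, so that of $f_v$ is
\[
M(z)=e^{\sigma^2z^2/2-S(z)}\,\frac{4-(1-\beta)z^2}{4-z^2}=\frac{e^{\sigma^2z^2/2-S(z)}}{J(z)J(-z)}.
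\]
Take $v$ independent of $u$. For imaginary $z$,
\[
E[e^{z\Delta}]=M(z)M(-z)L(z)L(-z)=\frac{e^{\sigma^2z^2}}{1-z^2},
\]
which is exactly the benchmark transform.

\medskip\noindent\textbf{Step 5: proof of (b).}
Take $\beta=0$ and independent normal noise. Then $E[e^{z\Delta}]=e^{\sigma^2z^2+2S(z)}/(1-z^2)$, so $f_\Delta-f_{\Delta,0}=\frac12e^{-|\cdot|}*r_2$. By \eqref{eq:r} this is at most $C\rho_2e^{-|x|}$ in absolute value, while $f_{\Delta,0}(x)\ge e^{-|x|}/C$.
\end{proof}

\subsection{Proofs of the theorems and propositions}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $b>0$. Apply Lemma \ref{lem:main} with $K=0$ to arbitrary structures in $\mathcal I(c,b)$. It shows that the two left-hand sides are at most the stated right-hand sides. For the upper endpoint, note that \eqref{eq:exp} is at most $o(c/R)$ when $F(1)<0$. These bounds are uniform in $b$, and $\mathcal I(c,0)\subset\mathcal I(c,b)$. Letting $b\downarrow0$ for fixed $c$ extends them to $b=0$.

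Conversely, Lemma \ref{lem:osc}(a) and \eqref{eq:exp} give relative changes of each sign of size at least $(1-4\eta-o(1))\Lambda$, for every $\eta$. For the swapped density, apply \eqref{eq:exp} with the value of $b$ for which $R=c^{-2}$. By Lemma \ref{lem:swap} the relative change is $-(1+o(1))\Gamma$, and this structure belongs to $\mathcal I(c,b)$ for every $b\ge0$. When $b=0$ the benchmark attains the upper endpoint. All these examples have symmetric noise independent of $u$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
In the original units, $\Gamma=a^2\delta$. If $a>1$, Theorem \ref{thm1} excludes $(c,0)$ from $RR(\delta)$, and $\mathcal I(c,b)$ increases with $b$. If $a<1$, take $b=e^{-k/\delta}$ with $k>0$ fixed. Then $b\le c^2$ eventually, and $(\Lambda/\delta)^2\to\pi^2\lambda\sigma^2a^2/(4k)$. So $(c,b)$ is eventually inside $RR(\delta)$ if $k>\pi^2\lambda\sigma^2a^2/4$, and outside if $k<\pi^2\lambda\sigma^2a^2/4$. Monotonicity in $b$ gives the result.
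\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We rescale $b_n$ along with $b$. Then $n^{-1/2}\le Cb_n^2/c$, and the two sides are of the same order when $b_n>b$.

For (ii), the benchmark is retained with probability at least $1-\alpha$. On this event every retained structure lies in $\mathcal N(c,b_n)$, and its distribution function of $\Delta$ is within $Cn^{-1/2}\le Kb_n^2/c$ of the benchmark one. Apply Lemma \ref{lem:main} with $b_n$ in place of $b$.

For (i), it suffices to find, for each sign, a structure in $\mathcal N(c,b)$ with
\[
\pm\big(TE(d)/TE_0(d)-1\big)\ge(1-\eta)w_\pm
\]
whose law of $(\Delta_1,\dots,\Delta_n)$ is within total variation $\eta$ of the benchmark law. An honest interval then covers its value of $TE(d)$ with benchmark probability at least $1-\alpha-\eta$.

If $b_n=b$, the examples in the proof of Theorem \ref{thm1} have total variation zero. So does the swapped density, which covers the lower endpoint whenever $w_-=\Gamma$. In the remaining cases use Lemma \ref{lem:osc}(b), with $b_n$ in place of $b$ and $\eta/8$ in place of $\eta$. The required separation follows from \eqref{eq:exp}. The likelihood ratio of one observation is $1+o(n^{-1/2})$ uniformly. The $\chi^2$-divergence of the sample is therefore at most $(1+o(1/n))^n-1\to0$.
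\end{proof}

The next proof and Appendix \ref{appB} use two classical facts \citep[Chapter II]{Garnett}. First, the log modulus of a bounded analytic function on $\Re z>0$ is at most the Poisson integral of its boundary values. Since $|L|\le1$ and $\log|1+z|$ equals its own Poisson integral,
\begin{equation}\label{eq:poisson}
\log|Q(x+iy)|\le\frac1\pi\int\frac{x\log|Q(it)|}{x^2+(t-y)^2}\,dt,\qquad x>0.
\end{equation}
Second, suppose such a function is analytic across the imaginary axis and has modulus one there. Then it is a unimodular constant times $e^{-az}$, with $a\ge0$, times the Blaschke product of its zeros.

\begin{proof}[Proof of Proposition \ref{prop1}]
The ratio in the statement is $Q(s)$. Its value for the swapped density follows from Lemma \ref{lem:swap}.

For any structure in $\mathcal I(c,0)$, the difference $u_1-u_2$ is standard Laplace. Thus $|Q(it)|=1$, and $|Q|\le1$ on $\Re z\ge0$ by \eqref{eq:poisson}. Moreover $E[e^{\theta u}]<\infty$ for $\theta<1$. So $Q$ is analytic on $\Re z>-1$, and $Q(z)Q(-z)=1$ for $|\Re z|<1$. Every zero $z_j$ therefore has $\Re z_j\ge1$. From $1=|Q(z_j)-1|\le c|1+z_j|/\Re z_j$ we get $|z_j|\ge\rho:=1/c-1$. The factorization gives
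\[
-\log Q(x)=ax+\sum_j\operatorname{artanh}\frac{2x\Re z_j}{x^2+|z_j|^2},\qquad x>0.
\]
Each argument of $\operatorname{artanh}$ at $x=s$ is at most $2s/\rho$ times its value at $x=\rho$, and $2s/\rho\le1$ by hypothesis. By convexity, $-\log Q(s)\le-(2s/\rho)\log Q(\rho)$. Finally, $Q(\rho)\ge1-c(1+\rho)/\rho=(1-2c)/(1-c)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Let $L_0$ be the Laplace transform of the truncated-normal density $f_0$. Take any sequence of structures in $\mathcal I(c,0)$ with $c\to0$. We show that eventually $L=L_0$.

The difference $u_1-u_2$ has its benchmark law, and $P(u_2\le1)$ is bounded away from zero. Hence $P(u>x)\le CP_0(u>x-1)$. So $L$ is entire of order at most two, $L\to L_0$ locally uniformly, and
\begin{equation}\label{eq:prod}
L(z)L(-z)=L_0(z)L_0(-z).
\end{equation}
The zeros of $L$ thus lie in the fixed discrete set $\mathcal Z\cup(-\mathcal Z)$, where $\mathcal Z$ is the zero set of $L_0$.

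The classical limit $\sqrt\pi\,we^{w^2}\operatorname{erfc}(w)\to1$ holds uniformly in closed subsectors of $|\arg w|<3\pi/4$. It gives $zL_0(z)\to f_0(0)$ in $|\arg z|\le5\pi/8$. Choose $\rho$ so that $|zL_0(z)|\ge f_0(0)/2$ in this sector when $|z|\ge\rho$. By Hurwitz's theorem, applied at each of the finitely many points of $\mathcal Z\cup(-\mathcal Z)$ in $|z|\le\rho$, the functions $L$ and $L_0$ eventually have the same zeros there, with multiplicity.

Since $|L-L_0|\le c/\Re z$, eventually
\begin{equation}\label{eq:sector}
|L/L_0-1|<1/2\qquad\text{for }|z|\ge\rho,\ |\arg z|\le3\pi/8.
\end{equation}
If $z\in\mathcal Z$ and $|z|>\rho$, then $-z$ lies in this region, so neither $L$ nor $L_0$ vanishes at $-z$. By \eqref{eq:prod} they vanish to the same order at $z$. Thus all zeros agree, and Hadamard's theorem gives $L/L_0=e^{az+a'z^2}$ with real $a,a'$. Now \eqref{eq:prod} forces $a'=0$, and \eqref{eq:sector} forces $a=0$.
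\end{proof}

\section{Auxiliary results}\label{appB}

In this appendix $c\to0$, $R\to\infty$ and $\log(1/c)=O(R^2)$. The probability densities $f_u$ satisfy the following conditions.
\begin{enumerate}
\item[(H1)] The function $h=f_u-f_0$ satisfies $|h|\le c$.
\item[(H2)] $\int_x^\infty f_u\le Ce^{-x}$ for all $x\ge0$.
\item[(H3)] For each $\theta\in(0,1)$ there is $\kappa>0$ such that $\sup_{|t|\le\theta R}\big||Q(it)|-1\big|\le ce^{-\kappa R^2}$.
\end{enumerate}
Let $H$ be the Laplace transform of $h$, so that $Q-1=(1+z)H$ and $F=(1+1/z)H$. By (H2) and $H(0)=0$, these functions are analytic on $\Re z>-1$. Also $H$ is uniformly bounded on $\Re z\ge-\theta$ for each $\theta<1$. For $\Re z\ge0$,
\begin{equation}\label{eq:H}
|H(z)|\le\min\{c/\Re z,\ \|h\|_1\},\qquad\|h\|_1\le2\int_0^\infty\min(c,e^{-u})\,du=2c\big(1+\log(1/c)\big).
\end{equation}

\subsection{A formula on a half-strip}

Let $\Sigma_W=\{\Re z\ge0,\ |\Im z|\le W\}$, with $W\ge2$, and define
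\[
m_w(x)=\frac1W\,\frac{\sinh(\pi x/W)}{\cosh(\pi x/W)+\cosh(\pi w/W)},\qquad
k_w(t)=\frac1{Wt}\,\frac{\sin(\pi t/W)}{\cosh(\pi w/W)-\cos(\pi t/W)}.
\]

\begin{lemma}\label{lem:strip}
Let $G$ be analytic near $\Sigma_W$, real on the real axis, and $O(1/|z|)$ at infinity in $\Sigma_W$. For $w$ in the interior of $\Sigma_W$,
\begin{equation}\label{eq:strip}
G(w)=-\int_0^\infty\Im G(x+iW)\,m_w(x)\,dx-\int_0^Wt\,\Im G(it)\,k_w(t)\,dt.
\end{equation}
The kernels satisfy $0\le m_1\le m_0$ and $0\le k_1(t)\le C/(1+t^2)$. For fixed $\xi>0$, if $\Re w=\xi$ and $|w|\le W/2$, then
\begin{equation}\label{eq:ker}
\Big|\frac{m_w}{m_0}-1\Big|\le\frac{C|w|^2}{W^2},\qquad\Big|\frac{k_w(t)}{k_1(t)}-1\Big|\le\frac{C_\xi(1+|w|)^4}{1+t^2}.
\end{equation}
Finally,
\begin{equation}\label{eq:bohr}
\int_0^\infty|\Im F(x+iW)|\,m_0(x)\,dx\le\frac{\pi c}{2W}+\frac{Cc}{W^2}.
\end{equation}
\end{lemma}

\begin{proof}
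Put $\nu=\pi/(2W)$. The function $2\nu\sinh(2\nu z)/(\cosh2\nu z-\cosh2\nu w)$ has a single pole in $\Sigma_W$, at $z=w$, with residue one. It is bounded as $\Re z\to\infty$. It equals $\pi m_w(x)$ at $z=x\pm iW$, and $-i\pi tk_w(t)$ at $z=it$. Multiply it by $G$, integrate around $\Sigma_W$, and use $G(\bar z)=\overline{G(z)}$. This gives \eqref{eq:strip}.

The bounds on $m_1$ are immediate. The first estimate in \eqref{eq:ker} follows from $\Re\cosh(\pi w/W)\ge0$ for $|w|\le W/2$. For $k_w$, write
\[
\cosh2\nu w-\cos2\nu t=2\sinh\nu(w+it)\,\sinh\nu(w-it),
\]
and use $|\sinh z|\ge|z|/C$ for $|\Im z|\le3\pi/4$. This gives the bound on $k_1$, and also $|k_w/k_1-1|\le C(1+|w|^2)/|w^2+t^2|$. The denominator is at least $\xi^2$ for all $t$, and at least $3t^2/4$ for $t\ge2|w|$. The second estimate follows.

For \eqref{eq:bohr}, note that $m_0(x)=W^{-1}\tanh\nu x$ and
\[
|\Im H(x+iW)|\le c\int_0^\infty e^{-xu}|\sin Wu|\,du=\frac{cW}{x^2+W^2}\coth\nu x.
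\]
So the term $H$ in $F=H+H/z$ contributes at most $c\int_0^\infty(x^2+W^2)^{-1}dx=\pi c/(2W)$. The other term is at most $c/(x\sqrt{x^2+W^2})$ in modulus and contributes $O(c/W^2)$.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lem:up}
We have $F(1)\le(1+o(1))\pi c/(2R)$. With $\omega=|F(1)|+c/R$, for every fixed $\xi>0$,
\[
\sup_{\Re w=\xi}\frac{|F(w)-F(1)|}{(1+|w|)^4}=o(\omega).
\]
\end{lemma}

\begin{proof}
Take $W=\theta R$ with $\theta<1$. On the imaginary axis,
\[
t\,\Im F(it)=1-\Re Q(it)=\tfrac12t^2|F(it)|^2+\tfrac12\big(1-|Q(it)|^2\big).
\]
By (H3) the last term is $o(c/R)$ uniformly on $[0,W]$. Put
\[
A=\frac12\int_0^Wt^2|F(it)|^2k_1(t)\,dt,\qquad A'=\frac12\int_0^W\frac{t^2|F(it)|^2k_1(t)}{1+t^2}\,dt,
\]
so that $0\le A'\le A$. By \eqref{eq:strip} and \eqref{eq:bohr}, $|F(1)+A|\le(1+o(1))\pi c/(2W)$. Since $\theta$ is arbitrary, the first claim follows. We also obtain $A=O(\omega)$.

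Subtract \eqref{eq:strip} at $1$ from \eqref{eq:strip} at $w$, and use \eqref{eq:ker}. For $\Re w=\xi$ and $|w|\le W/2$ this gives
\begin{equation}\label{eq:flat}
|F(w)-F(1)|\le C_\xi(1+|w|)^4\big(A'+o(c/R)\big).
\end{equation}
The same bound holds for $|w|>W/2$, because there $|F(w)|+|F(1)|\le C_\xi c\le C_\xi(1+|w|)^4c/W^4$.

It remains to prove that $A'=o(\omega)$. By \eqref{eq:flat}, the function $F(w)/(2+w)^4$ is $O(\omega)$ on $\Re w=1/6$. It is uniformly bounded on $-1/2\le\Re w\le1/6$. The three-lines theorem gives $|F(it)|\le C\omega^{3/4}(1+|t|)^4$. Splitting the integral at a fixed $M$ yields $A'\le C_M\omega^{3/2}+A/M^2$. Since $\omega\le3c\to0$ and $M$ is arbitrary, $A'=o(\omega)$.
\end{proof}

\subsection{The lower bound}

The next lemma is the source of the frequency $\pi/c$.

\begin{lemma}\label{lem:nores}
Fix $\theta\in(0,1)$ and let $W=\theta\min\{R,\pi/c\}$. Then $\sup_{\Sigma_W}|Q-1|\to0$.
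\end{lemma}

\begin{proof}
Suppose not. Along a subsequence there are points $x_*+i\tau\in\Sigma_W$, with $\tau\ge0$, at which $|Q-1|$ is bounded away from zero. By \eqref{eq:H}, $|Q(z)-1|\le c+(c+\pi)/\Re z$ on $\Sigma_W$, so $x_*$ is bounded. Also $|Q(z)-1|\le|1+z|\,\|h\|_1$, so $\tau\to\infty$. Put $\widetilde Q(w)=Q(w+i\tau)$.

\medskip\noindent\textbf{Step 1: three properties of $\widetilde Q$.}
\begin{enumerate}
\item[(a)] For fixed $w$ with $\Re w>0$, $\limsup|\widetilde Q(w)-1|\le2\theta/\Re w$.
\item[(b)] $|\widetilde Q|\le1+o(1)$ uniformly on compact subsets of $\Re w\ge0$.
\item[(c)] $\widetilde Q(w)\overline{\widetilde Q(-\bar w)}\to1$ uniformly on compact subsets of $|\Re w|<1$.
\end{enumerate}

For (a), the mean of $|\cos|$ is $2/\pi$. Hence, for fixed $x>0$ and $t\to\infty$,
\[
|H(x+it)|\le c\sup_{y}\int_0^\infty e^{-xu}|\cos(tu+y)|\,du=c\Big(\frac2{\pi x}+o(1)\Big).
\]
It remains to note that $c|1+w+i\tau|\le\theta\pi+o(1)$.

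For (b), fix $\theta'\in(\theta,1)$ and use \eqref{eq:poisson}. The range $|t|\le\theta'R$ contributes at most $o(1)$ by (H3), which also covers points on the axis. Elsewhere $\log|Q(it)|\le\log|1+it|$, and the Poisson kernel is $O(t^{-2})$ because $\tau\le\theta R$. This range contributes at most $O(R^{-1}\log R)$.

For (c), the function $\widetilde Q(w)\overline{\widetilde Q(-\bar w)}-1$ is analytic on $|\Re w|<1$. It is $O(R^2)$ on compact sets by (H2), and $O(e^{-\kappa R^2})$ on bounded segments of the imaginary axis by (H3). Apply the two-constants theorem in fixed rectangles on either side of the axis. On a given compact set this yields the bound $CR^2e^{-\kappa'R^2}$ for some $\kappa'>0$.

\medskip\noindent\textbf{Step 2: $\widetilde Q$ has no zeros.}
By (b) we may assume that $\widetilde Q\to Q_\infty$ locally uniformly on $\Re w>0$. Then $|Q_\infty|\le1$ and $|Q_\infty(w)-1|\le2\theta/\Re w$, so $Q_\infty\not\equiv0$. Suppose $Q_\infty(a+iy)=0$ with $a>0$. Schwarz's lemma gives $|Q_\infty(x+iy)|\le(x-a)/(x+a)$ for $x>a$. Hence
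\[
\frac{2a}{x+a}\le\frac{2\theta}{x},
\]
and letting $x\to\infty$ shows that $a\le\theta<1$. By Hurwitz's theorem $\widetilde Q$ would then have zeros converging to $a+iy$, which contradicts (c). So $Q_\infty$ has no zeros. Together with (c), this shows that $\widetilde Q$ is eventually free of zeros on each compact subset of $\Re w\ge0$.

\medskip\noindent\textbf{Step 3: $|\widetilde Q|\to1$.}
Fix $\rho\ge8$ and consider the half-disc $\{|w|\le\rho,\ \Re w\ge0\}$. By (b) and Step 2 there are numbers $\eta'\to0$ such that $V=\eta'-\log|\widetilde Q|$ is nonnegative and harmonic on it. By (c), $V\to0$ uniformly on the diameter.

By reflection, harmonic measure from $w$ has density
\[
\frac{\rho^2-|w|^2}{2\pi\rho}\Big(\frac1{|z-w|^2}-\frac1{|\bar z+w|^2}\Big)
=\frac{\rho^2-|w|^2}{2\pi\rho}\,\frac{4\Re w\,\Re z}{|z-w|^2|\bar z+w|^2}
\]
at the point $z$ of the arc. For $|w|\le\rho/2$ this is at most $C\Re w/\rho$ times its value for $w=\rho/2$, with an absolute constant $C$. Therefore, uniformly for $|w|\le\rho/2$ with $\Re w\ge0$,
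\[
0\le V(w)\le o(1)+C\,\frac{\Re w}{\rho}\,V(\rho/2).
\]
By (a), $\limsup V(\rho/2)\le\log2$. Since $\rho$ is arbitrary, $|\widetilde Q|\to1$ uniformly on compact subsets of $\Re w\ge0$. By (c) the same holds on $\Re w>-1$.

A subsequence of $\widetilde Q$ thus converges locally uniformly on $\Re w>-1$ to a constant, which equals one by (a). This contradicts the choice of $x_*$.
\end{proof}

\begin{lemma}\label{lem:low}
$|F(1)|\le(1+o(1))\max\{c^2/2,\ \pi c/(2R)\}$.
\end{lemma}

\begin{proof}
Take $W$ as in Lemma \ref{lem:nores}, and note that $W\to\infty$. By that lemma, $G(z)=z^{-1}\log Q(z)$, with the principal logarithm, satisfies the hypotheses of Lemma \ref{lem:strip}. By (H3), $t\,\Im G(it)=-\log|Q(it)|=o(c/W)$ uniformly on $[0,W]$. So the second integral in \eqref{eq:strip} at $w=1$ is $o(c/W)$.

For the first integral write $G=F+\mathcal E$. Wherever $|Q-1|\le1/2$ we have $|\mathcal E|\le|Q-1|\,|F|$. Since $|F(x+iW)|\le2c/x$ and $m_0(x)\le\pi x/(2W^2)$, Lemma \ref{lem:nores} gives
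\[
\int_0^{4W}|\mathcal E(x+iW)|\,m_0(x)\,dx=o(c/W).
\]
For $x\ge4W$, on the disc $|z-x|\le x/2$ we have $|Q-1|\le Cc$ and hence $|\mathcal E|\le Cc^2/x$. As $\mathcal E(x)$ is real, Cauchy's estimate gives $|\Im\mathcal E(x+iW)|\le CWc^2/x^2$. This range contributes $O(c^2/W)$.

Now \eqref{eq:bohr} yields
\[
|G(1)|\le(1+o(1))\frac{\pi c}{2W}=\frac{1+o(1)}\theta\max\Big\{\frac{c^2}2,\frac{\pi c}{2R}\Big\}.
\]
The claim follows because $F(1)=e^{G(1)}-1$ and $\theta$ is arbitrary.
\end{proof}

\subsection{From the transform to technical efficiency}

\begin{lemma}\label{lem:TE}
The structure $(f_u,\phi_\sigma)$ satisfies $TE(d)/TE_0(d)-1=sF(1)+o(\omega)$.
\end{lemma}

\begin{proof}
Let $N(d)=TE(d)f_\Delta(d)$. Its two-sided Laplace transform is $E[e^{-su_1+z\Delta}]=e^{\sigma^2z^2}L(s+z)L(-z)$. Inverting along $z=-s/2+it$ gives
\[
N(d)=\frac1{2\pi}\int\frac{e^{-zd+\sigma^2z^2}}{(1+s+z)(1-z)}\,Q(s+z)Q(-z)\,dt.
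\]
Both arguments of $Q$ have real part $s/2$. Write $Q(w)=1+wF(w)$ and use Lemma \ref{lem:up} and $\omega\to0$. Uniformly in $t$,
\[
Q(s+z)Q(-z)=1+sF(1)+o(\omega)(1+|t|)^{10}.
\]
Hence $N(d)=N_0(d)(1+sF(1))+o(\omega)$.

For the denominator, let $L_0(z)=1/(1+z)$. Then
\[
|f_\Delta(d)-f_{\Delta,0}(d)|\le\int e^{-\sigma^2t^2}\big||L(it)|^2-|L_0(it)|^2\big|\,dt.
\]
The range $|t|\le R/2$ contributes $O(ce^{-\kappa R^2})$ by (H3). The rest contributes $O(\|h\|_1e^{-\sigma^2R^2/4})$, and $\|h\|_1=O(cR^2)$ by \eqref{eq:H}. Both terms are $o(c/R)$. Since $N_0(d)$ and $f_{\Delta,0}(d)$ are positive constants, the result follows.
\end{proof}

\end{document}
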